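# GENERICITY IN SEMIDEFINITE PROGRAMMING BY COUNTING PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Alizadeh, Haeberly and Overton that, for almost every choice of cost, right-hand side and constraint subspace, all primal and dual feasible points of a semidefinite program are nondegenerate and all complementary pairs are strictly complementary. The three properties are treated by a single count. When any of them fails, there are two symmetric matrices with product zero and a common eigenvector with prescribed eigenvalues. Such a pair has $n(n+1)/2-1$ parameters, yet it determines $n(n+1)/2$ coordinates of the data from the others. Only linear algebra and a covering by cubes are used.

## 1. Self-Duality and Complementarity

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n\ge1$, with inner product $X\bullet Y=\mathbf{tr}\,XY$ and dimension
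$$N=n(n+1)/2.$$
Fix $m$ with $0\le m\le N$. The *data* of a semidefinite program are two matrices $C,D\in\mathcal S^n$ and an $m$-dimensional subspace $\mathcal L\subset\mathcal S^n$. They define the primal and dual problems
$$\min\ C\bullet X\quad\text{s.t.}\quad X\in D+\mathcal L^\perp,\quad X\succeq0, \tag{1}$$
$$\min\ D\bullet Z\quad\text{s.t.}\quad Z\in C+\mathcal L,\quad Z\succeq0. \tag{2}$$
The usual constraints $A_k\bullet X=b_k$ arise by choosing a basis $A_1,\dots,A_m$ of $\mathcal L$ and setting $b_k=A_k\bullet D$. The two problems are exchanged by
$$(C,D,\mathcal L)\longmapsto(D,C,\mathcal L^\perp). \tag{3}$$

A *complementary pair* consists of a primal feasible $X$ and a dual feasible $Z$ with $XZ=0$. Their ranks add up to at most $n$. When both problems have positive definite feasible points, the complementary pairs are exactly the pairs of optimal solutions [NN94]. No feasibility assumption is needed in this paper.

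**Definition 1.** A complementary pair $(X,Z)$ is *strict* if $\mathbf{rank}\,X+\mathbf{rank}\,Z=n$. The program satisfies *strict complementarity* if all its complementary pairs are strict.

## 2. Nondegeneracy and Pinned Pairs

We use the nondegeneracy conditions of Alizadeh, Haeberly and Overton [AHO97]. The purpose of this section is to show that degeneracy and the failure of strict complementarity have a common form.

Let $X=Q\,\mathbf{Diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)\,Q^T$ have rank $r$, with $Q$ orthogonal, and put
$$\mathcal T_X=\left\{Q\begin{bmatrix}U&V\\V^T&0\end{bmatrix}Q^T:\ U\in\mathcal S^r,\ V\in\mathbf R^{r\times(n-r)}\right\}.$$
This is the tangent space at $X$ to the matrices of rank $r$, although we need only the formula.

**Definition 2.** A primal feasible $X$ is *nondegenerate* if $\mathcal T_X+\mathcal L^\perp=\mathcal S^n$, and a dual feasible $Z$ is *nondegenerate* if $\mathcal T_Z+\mathcal L=\mathcal S^n$. The program satisfies *primal (dual) nondegeneracy* if all its primal (dual) feasible points are nondegenerate.

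We first recall the familiar orthogonal form of this condition.

**Lemma 1.** *A primal feasible $X$ is degenerate if and only if $XY=0$ for some nonzero $Y\in\mathcal L$.*

*Proof.* Degeneracy means that $\mathcal T_X^\perp\cap\mathcal L\neq\{0\}$. A symmetric $Y$ is orthogonal to $\mathcal T_X$ exactly when the first $r$ rows of $Q^TYQ$ vanish, that is, when $XY=0$. □

**Definition 3.** A pair $(X,Y)\in\mathcal S^n\times\mathcal S^n$ is *pinned* if $XY=0$ and there are a unit vector $v$ and a number $c\in\{0,1\}$ with
$$Xv=0,\qquad Yv=cv.$$
Neither matrix is required to be semidefinite.

**Lemma 2.** (a) *A complementary pair that is not strict is pinned.*

(b) *If a primal feasible $X$ is degenerate, then $(X,Y)$ is pinned for some nonzero $Y\in\mathcal L$.*

*Proof.* (a) The dimensions of the two kernels add up to more than $n$, so the kernels share a unit vector.

(b) Scale the matrix $Y$ of Lemma 1 so that $1$ is an eigenvalue, with unit eigenvector $v$. Then $Xv=XYv=0$. □

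**Lemma 3.** *There are finitely many smooth maps $\phi:\mathbf R^{N-1}\to\mathcal S^n\times\mathcal S^n$ whose images together contain all pinned pairs.*

*Proof.* Let $(X,Y)$ be pinned. Since $XY=0=YX$, the vector $v$ is the last column of an orthogonal matrix $Q$ of common eigenvectors. Each column is annihilated by $X$ or by $Y$. After reordering the first $n-1$ columns, we therefore have
$$\begin{aligned}X&=Q\,\mathbf{Diag}(\lambda_1,\dots,\lambda_p,\,0,\dots,0,\,0)\,Q^T,\\ Y&=Q\,\mathbf{Diag}(0,\dots,0,\,\lambda_{p+1},\dots,\lambda_{n-1},\,c)\,Q^T\end{aligned} \tag{4}$$
for some $0\le p\le n-1$ and $\lambda\in\mathbf R^{n-1}$. Changing the sign of $v$ if necessary, we may assume $\det Q=1$. Like every rotation, $Q$ then equals $e^K$ for a real skew-symmetric $K$. For each of the $2n$ choices of $(p,c)$, the right side of (4) is a smooth function of $(K,\lambda)$, that is, of $n(n-1)/2+(n-1)=N-1$ variables. □

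The maps $\phi$ need not be injective or of constant rank. For this reason repeated eigenvalues and further zero eigenvalues require no attention.

## 3. Genericity and Counting

The following is the main result of [AHO97], stated there as Theorems 8 and 9. A related nondegeneracy result is due to Shapiro [Sha97].

**Theorem 1.** *For all $n\ge1$ and $0\le m\le N$, the data $(C,D,\mathcal L)$ for which primal nondegeneracy, dual nondegeneracy or strict complementarity fails form a set of measure zero.*

As in [AHO97], $\mathcal L$ ranges over the Grassmann manifold, and measure zero is tested in charts. We use the standard finite atlas. Identify $\mathcal S^n$ with $\mathbf R^N$ by an orthonormal basis. Select $m$ of the coordinates, and split each $W\in\mathcal S^n$ into its selected part $W'\in\mathbf R^m$ and the rest, $W''\in\mathbf R^{N-m}$. For at least one selection, a given subspace is a graph:
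$$\mathcal L=\{W:\ W''=MW'\},\qquad \mathcal L^\perp=\{W:\ W'=-M^TW''\},$$
where $M\in\mathbf R^{(N-m)\times m}$ has columns $M_1,\dots,M_m$. In the chart belonging to this selection, the data are a point
$$(C,D,M)\in\mathbf R^d,\qquad d=2N+m(N-m).$$

We need one textbook fact about volume.

**Lemma 4.** *If $\Omega\subset\mathbf R^{d-1}$ is open and $f:\Omega\to\mathbf R^d$ is smooth, then $f(\Omega)$ has measure zero.*

*Proof.* The set $\Omega$ is a countable union of closed cubes, on each of which $f$ is Lipschitz. Cutting one of them into $k^{d-1}$ equal cubes covers its image by $k^{d-1}$ balls of radius $O(1/k)$. Their total volume is $O(1/k)$, which tends to zero. □

*Proof of Theorem 1.* Fix a chart. The constraints $X\in D+\mathcal L^\perp$ and $Z\in C+\mathcal L$ read
$$D'=X'+M^T(X''-D''), \tag{5}$$
$$C''=Z''-M(Z'-C'). \tag{6}$$
A nonzero $Y\in\mathcal L$ satisfies $Y''=MY'$, so $Y'_j\ne0$ for some $j$, and
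$$M_j=\frac1{Y'_j}\Big(Y''-\sum_{k\ne j}Y'_kM_k\Big). \tag{7}$$
Now apply Lemma 2.

- If strict complementarity fails, (5) and (6) give $(D',C'')$ in terms of a pinned pair $(X,Z)$ and the other data.
- If primal nondegeneracy fails, (7) followed by (5) gives $(D',M_j)$ in terms of a pinned pair $(X,Y)$ and the other data.

In both cases we have solved for $m+(N-m)=N$ coordinates. Write the pinned pair as $\phi(t)$ with $t\in\mathbf R^{N-1}$, by Lemma 3. The whole point $(C,D,M)$ is then a smooth function of $t$ and the other $d-N$ coordinates, that is, of
$$(N-1)+(d-N)=d-1$$
variables. In the second case this function is defined on the open set where $Y'_j\neq0$. There are finitely many choices of $\phi$ and $j$, so by Lemma 4 both failures occur on sets of measure zero.

Dual nondegeneracy is primal nondegeneracy of the program obtained by (3), with $N-m$ in place of $m$. In the charts given by complementary selections, (3) is the linear isomorphism $(C,D,M)\mapsto(D,C,-M^T)$, which preserves sets of measure zero. □

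We now compare this argument with earlier ones; a survey is given by Dür, Jargalsaikhan and Still [DJS17]. The proof in [AHO97] applies the parametric transversality theorem, a consequence of Sard's theorem, to two families of manifolds. One consists of the matrices of a given rank. The other consists of the pairs with $XZ=0$ and given ranks, for which charts are built from nested Schur complements.

Pataki and Tunçel [PT01] and Drusvyatskiy and Lewis [DL11] treat general convex problems by means of Larman's theorem on the boundaries of convex bodies [Lar71]. Their conclusions concern optimal solutions rather than all feasible points. Drusvyatskiy, Ioffe and Lewis [DIL16] use stratification and a semi-algebraic Sard theorem. Nie, Ranestad and Sturmfels [NRS10] obtain strict complementarity from the dimension of the variety $\{XY=0\}$ and Bertini's theorem. Nondegeneracy alone follows quickly by applying Sard's theorem to $V\mapsto(A_k\bullet VV^T)_k$; see Cifuentes [Cif21] and Tang and Toh [TT23].

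For strict complementarity, our count is the one underlying [AHO97, Lemma 2] and [NRS10, Theorem 7], with the covering (4) replacing the manifold or variety. Counting incidences with a moving linear space is also classical, as in the proof of Bertini's theorem in [Har77, II.8.18]. Jiang and Sturmfels [JS21] study the related subspaces for which $\mathcal L\times\mathcal L^\perp$ contains a pair of nonzero matrices with product zero.

The simplification here comes from Lemma 2(b) and equation (7), which make nondegeneracy a second instance of the same count. The argument involves no critical values, and all that remains of Sard's theorem is its trivial case, Lemma 4.

**Remark 1.** Equation (7) uses the freedom to vary $\mathcal L$ that Theorem 1 provides. The proofs based on Sard's theorem can keep $\mathcal L$ fixed and still treat every feasible point. We do not prove that refinement, which itself contains Sard's theorem for homogeneous quadratic maps. Indeed, by Lemma 1, a feasible $xx^T$ is degenerate exactly when $x$ is a critical point of $x\mapsto(x^TA_kx)_k$.

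**Remark 2.** Theorem 1 also holds for Lebesgue measure on the data $(A_1,\dots,A_m,b,C)$. Regard the $A_k$ as the rows of a matrix $[A'\ A'']$. Outside a null set $A'$ is invertible, and the program is then given by $A''=A'M^T$, $b=A'D'$ and $D''=0$. None of the three cases of the proof solves for $D''$, so it may be held at zero. Adjoining the entries of $A'$ as further variables again expresses the exceptional data by smooth maps with one variable too few.

## 4. Uniqueness and Ranks

The proof of Theorem 1 is complete. We add that the generic uniqueness and rank statements of [AHO97] follow from its first case alone, and hence hold for every fixed subspace. The deduction is close to Theorems 2, 5 and 6 of that paper. The same rank bounds were obtained for extreme points by Pataki [Pat98].

**Theorem 2.** *Fix $\mathcal L$. For almost every $(C,D)$ there is at most one complementary pair. If it exists, both its members are nondegenerate, and the ranks $r$ of $X$ and $s$ of $Z$ satisfy*
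$$r+s=n,\qquad r(r+1)/2\le m,\qquad s(s+1)/2\le N-m.$$

*Proof.* The first case in the proof of Theorem 1 does not solve for $M$. Holding $M$ fixed there shows that strict complementarity holds for almost every $(C,D)$. Take such data and a complementary pair $(X,Z)$. Then $r+s=n$, and $Z$ is positive definite on $\ker X$.

Suppose that $XY=0$ with $0\ne Y\in\mathcal L$. Both $Y$ and $Z$ vanish on the range of $X$, so we may regard them as operators on $\ker X$. Since $Y\neq0$, the operator $Z+\tau Y$ is not positive definite for all real $\tau$. By continuity it is positive semidefinite and singular for some $\tau$. Then $(X,Z+\tau Y)$ is a complementary pair that is not strict, a contradiction. By Lemma 1, $X$ is nondegenerate.

The space $\{Y\in\mathcal S^n:XY=0\}$ has dimension $s(s+1)/2$ and meets $\mathcal L$ only in zero, which gives the bound on $s$. The claims about $Z$ and $r$ follow by (3).

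Finally, if $(\widetilde X,\widetilde Z)$ is any complementary pair, then
$$0=(X-\widetilde X)\bullet(\widetilde Z-Z)=X\bullet\widetilde Z+\widetilde X\bullet Z=\|X^{1/2}\widetilde Z^{1/2}\|_F^2+\|\widetilde X^{1/2}Z^{1/2}\|_F^2 .$$
Thus $X(\widetilde Z-Z)=0$ with $\widetilde Z-Z\in\mathcal L$, and Lemma 1 gives $\widetilde Z=Z$. By symmetry $\widetilde X=X$. □
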